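# Provable Long-Range Optimality of Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Is predicting one token at a time the wrong objective for a model that must write long passages quickly? Cao and Vempala proved that minimizing next-token loss yields a model whose $k$-token continuations fool every bounded distinguisher. Their model may spend time exponential in $k$ on each token, and under standard assumptions no efficient model meets their guarantee on all distributions. We show that among efficient autoregressive models, next-token prediction is essentially optimal. For every training distribution and every fixed $\gamma>0$, minimizing next-token loss over networks of a random polynomial size gives a model whose advantage against bounded distinguishers is at most $(1+\gamma)\,\mathrm{OPT}+\epsilon$. Here $\mathrm{OPT}$ is the least advantage, against polynomially larger distinguishers, of any autoregressive model of a given size, however it was trained. The factor does not depend on $k$. We also show that one sample from the trained model matches the best of any constant number of samples from a smaller model, even when an unbounded judge picks the best. The results hold for recurrent networks and transformers, for approximate minimizers, and with polynomially many training documents.

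## 1 Introduction

A language model is trained to guess one token from a genuine prefix. It is then used to write thousands of tokens, each conditioned on its own earlier output. This mismatch is often blamed for errors that compound during generation, and it has motivated sequence-level and multi-token objectives [RCAZ16, BN24].

Cao and Vempala [CV25] gave a complexity-theoretic defense of the standard objective. For any training distribution, a recurrent neural network (RNN) with polynomially many nodes that minimizes next-token loss produces $k$-token continuations that no small distinguisher can tell from real ones. However, their bound on the time per token is $(k2^k)^{O(k/\epsilon^2)}$ times that of the distinguisher, which is enough to enumerate every continuation. They observe that polynomial time cannot be expected in general. If each document lists an integer and then its prime factors, a fast model cannot complete the prompts, although a fast distinguisher can check the completions. They leave open which distributions allow a smaller running time, and how many samples are needed.

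The factoring example defeats every efficient model, whatever its training objective. So it does not settle the question that matters when choosing an objective:

> *If some efficient model generates $k$ tokens well, does an efficient model trained only on next-token prediction do equally well?*

There is reason to expect a negative answer. A long-range error may add only a constant to the log loss of a window, while a small fraction of hard documents adds $\Omega(k)$. Indeed, minimizing log loss over a fixed class can lose a factor $\Omega(k)$ against the best member of that class [RBH+25].

We show that the answer is yes, with a factor arbitrarily close to one, once the trained model is polynomially larger than its competitor. We make no assumption on the training distribution.

### 1.1 Language models and distinguishers

Let $p$ be any distribution over documents in $\Sigma^n$, where $|\Sigma|\ge2$, and let $1\le k\le n$. We write $p(z)$ for the probability that a document begins with $z$. Logarithms are natural unless a base is shown.

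**Definition 1 (Language Model).** A language model (LM) $q$ assigns positive next-token probabilities $q(y\mid z)$ to each prefix $z$. For a string $w$, the product of the probabilities of its successive tokens is $q(w\mid z)$. The next-token loss is
$$L(q)=-\mathbb E_{x\sim p}\Big[\frac1n\sum_{i=1}^n\log q(x_i\mid x_{<i})\Big].$$

To evaluate a model, we cut a real document at a uniformly random position and ask for the next $k$ tokens. Let $\Omega$ be the set of pairs $(z,w)$ with $0\le|z|<n$ and $|w|=\min(k,n-|z|)$. We call $z$ the *prompt* and $w$ the *continuation*. Real and generated pairs have the laws
$$P(z,w)=\frac{p(zw)}n,\qquad Q(z,w)=\frac{p(z)\,q(w\mid z)}n .$$
For a signed measure $\mu$ on $\Omega$, write $\mu[f]=\sum_\omega\mu(\omega)f(\omega)$.

Models and distinguishers are computed by RNNs, defined in Section 1.5. Our *size* counts all the gates used to process one token, so it bounds time as well as memory.

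**Definition 2 (Next-$k$-token Distinguisher [CV25]).** A distinguisher is a function $d:\Omega\to\{0,1\}$. The advantage of $q$ against size $D$ is
$$\mathrm{adv}_D(q)=\max_{|d|\le D}\big|P[d]-Q[d]\big| .$$
We use the same notation with any law on $\Omega$ in place of $Q$.

**Definition 3 (Competitor).** A competitor $g$ is an LM that is also told where the prompt ends. It has probabilities $g(y\mid z,u)$, where $u$ is the continuation so far. Its law is $G(z,w)=p(z)g(w\mid z)/n$.

A competitor may be designed with full knowledge of $p$. It could be the result of reinforcement learning, adversarial training or any other procedure.

### 1.2 Main results

Throughout, $s,D,B,1/\epsilon,1/\gamma$ are positive integers with $\epsilon\le\min(\gamma,1/2)$. We take $B=1$ except where Theorem 2 is concerned. Put
$$K=\frac{k|\Sigma|B}{\epsilon},\qquad \delta=\frac{\epsilon^2}{25600\,kB^2}.$$
Let $L^*(S)$ be the least loss of an LM of size at most $S$. A *near-minimizer* is an LM of size at most $S$ whose loss is at most $L^*(S)+\delta$.

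The training procedure (Algorithm 1) draws one size $S\le S_{\max}$ at random and returns any near-minimizer. Neither $S_{\max}$ nor the distribution of $S$ depends on $p$. The procedure never sees a competitor or a distinguisher.

**Theorem 1 (Minimizing Next-token Loss Is Nearly Optimal).** *Let $p$ be arbitrary. With $S_{\max}=(s+D+\log n)\,K^{O(1/\gamma^2)}$, with probability at least $0.9$ over $S$, every near-minimizer $q$ satisfies*
$$\mathrm{adv}_D(q)\ \le\ (1+\gamma)\min_{|g|\le s}\mathrm{adv}_{S_{\max}}(g)+\epsilon .$$

For fixed $\gamma$, the time per token is polynomial in $k$, $|\Sigma|$ and $1/\epsilon$, and linear in $s$, $D$ and $\log n$.

To illustrate, suppose that 99% of the documents come from an LM of size $s$ and the rest are arbitrary, such as tables of factorizations. The hard documents may dominate the excess loss of every efficient model. Even so, the trained model has advantage at most $0.01(1+\gamma)+\epsilon$, however large $k$ is. The theorem applies equally when the 99% only look like the output of a small LM to bounded observers.

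The second theorem asks much less of the competitor. It need not imitate the data. It only has to cover the data up to a factor $B$.

**Theorem 2 (Coverage Suffices).** *Let $p$ be arbitrary and fix a competitor $g$ of size at most $s$. With $S_{\max}=(s+D+\log n)\,K^{O(\log(2B)/\epsilon^2)}$, with probability at least $0.9$ over $S$, every near-minimizer $q$ has the following properties.*

1. *Every distinguisher $d$ of size at most $D$ satisfies $Q[d]\ge\min(P,BG)[d]-\epsilon$, where the minimum is pointwise.*
2. *Let an arbitrary judge see the prompt and $B$ continuations sampled from $g$, and output one of them. If $G^*$ is the resulting law, then $\mathrm{adv}_D(q)\le\mathrm{adv}_{S_{\max}}(G^*)+\epsilon$.*

The size is polynomial for constant $B$ and $\epsilon$, and quasi-polynomial for polynomial $B$ and constant $\epsilon$. Part 1 is informative even when most of the corpus is intractable. For example, let $d$ accept a mathematical claim followed by a valid proof. Up to $\epsilon$, the trained model produces such pairs at least as often as the covered part of the corpus contains them.

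A nearly uniform $g$ covers every $p$ with $B=(2|\Sigma|)^k$. So this extreme case gives unconditional indistinguishability in exponential time, as in [CV25], though without their polynomial bound on memory.

The third theorem includes guarantees against distinguishers larger than the trained model. Write $\mathrm{TV}$ for total variation distance and $\mathrm H^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$.

**Theorem 3 (Guarantees at a Single Scale).** *Let $p$ be arbitrary. With $S_{\max}=(s+D+\log n)K^{O(1)}$, with probability at least $0.95$ over $S$, the following hold for every near-minimizer $q$ and every competitor $g$ of size at most $s$. With $\eta=\mathrm{adv}_{S_{\max}}(g)$,*
$$\mathrm{adv}_D(q)\le4\eta+\epsilon,\qquad \mathrm{TV}(Q,G)\le\sqrt{2\eta+\epsilon},\qquad \mathrm H^2(P,Q)\le2\,\mathrm H^2(P,G)+\epsilon .$$

By the second bound, $q$ fools every distinguisher that $g$ fools, whatever its size, up to an extra $\sqrt{2\eta+\epsilon}$.

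**Samples, transformers and other generators.** Theorems 1 and 2 hold when the loss is minimized on polynomially many documents (Section 3.1). All three theorems hold for transformers, with larger size bounds (Appendix A). Appendix B treats generators that are not autoregressive. If any polynomial-size algorithm continues prompts with negligible advantage against all polynomial-size distinguishers, then polynomial-size near-minimizers reach any inverse-polynomial advantage against all of them.

**Scope.** As in [CV25], we bound the cost of running the trained model, not the cost of finding it. The constants in our exponents are large. Theorem 1 tests the competitor against larger distinguishers than the trained model. Appendix C shows that the theorem becomes false, assuming one-way permutations, if both are tested against size $D$.

### 1.3 Technical overview

The boosting step of [CV25] reweights $q$ by a distinguisher. Normalizing the result requires running $q$ on many hypothetical continuations. Each step therefore multiplies the running time, and there may be about $k/\epsilon^2$ steps. We use two separate arguments instead. The first takes many steps, but each step only adds to the size. The second multiplies the size, but its number of steps does not depend on $k$.

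A *weight* is a function $\Omega\to[0,4B]$. Given $q$ and $g$, let $R(z,w)=g(w\mid z)/q(w\mid z)$, so that $G=RQ$.

**Boosting by mixing.** We reweight the competitor and mix a little of the result into $q$. All hypothetical continuations are then drawn from $g$, and $q$ is run only once. Call $q$ *$\sigma$-saturated* if, for all competitors $g$ and weights $h$ of size at most $\sigma$,
$$P[\min(hR,4)]\le G[h]+\epsilon/4. \tag{1}$$
This is a truncated, size-bounded form of the classical optimality condition for log-optimal portfolios and mixtures [BC80, LB99].

**Lemma 1 (Boosting by Mixing).** *There is an absolute constant $c_1$ with the following property. If $\sigma\ge\log n$ and $q$ is not $\sigma$-saturated, then some LM $q'$ has $L(q')\le L(q)-3\delta$. It consists of $q$ and an add-on RNN of size at most $\sigma K^{c_1}$ that reads only the tokens and the output probabilities of $q$.*

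The loss is bounded, so near-minimizers are saturated at most sizes.

**Transferring a distinguisher.** Saturation turns a distinguisher for $q$ into a distinguisher for the competitor, or for any reweighting of it.

**Lemma 2 (Transfer).** *Let $d$ be a distinguisher and $\ell$ a weight. Put $M=\ell G$ and $\varphi=d\cdot(1-\min(\ell R,4))$. If (1) holds for $h=\ell d$, then*
$$P[d]-Q[d]\le(P-M)[\varphi]-\tfrac15M[\varphi^2]+\epsilon/4 .$$

Since $\varphi$ takes values in $[-3,1]$, the choice $\ell=1$ already gives a factor of $4$, independent of $k$.

**Improving the competitor.** To approach a factor of $1$, we choose $\ell$ to resemble the density ratio $P/G$. We measure the resemblance by
$$\Phi(\ell)=(P+G)\Big[\log\frac{1+\ell}2\Big]-G[\ell-1],$$
a variational objective of the kind used to estimate likelihood ratios [NWJ10]. Weights are bounded, so $\Phi\le O(\log 2B)$ for every $k$.

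**Lemma 3 (Improving the Weight).** *Let $d,\ell,M,\varphi$ be as in Lemma 2 and let $0<\theta\le1/100$. Define*
$$d'=d\cdot\mathbf 1[\ell\ge2B],\qquad \ell'=\max\Big\{0,\ \frac{1+\ell}{1-\theta(\varphi-d')}-1\Big\}.$$
*Then $\ell'$ is a weight, and*
$$(P-M)[\varphi]-\tfrac15M[\varphi^2]\ \le\ (P-BG)[d']+\frac{\Phi(\ell')-\Phi(\ell)}\theta+18\theta\,G[\ell<\tfrac12].$$

So a successful distinguisher either finds data that the competitor fails to cover, or yields a better weight. The better weight calls $q$, so it is much larger than the old one. We therefore consider geometrically increasing scales of size. At most scales, the best attainable value of $\Phi$ barely grows.

**Future directions.** We do not know whether the size can be polynomial in $1/\gamma$ or in $B$. Also, our proofs use optimality of $q$ only against small add-ons. It would be interesting to find conditions under which gradient descent reaches that weaker kind of optimum.

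### 1.4 Related work

**Next-Token Prediction.** The closest work is [CV25]. We use its notion of advantage and its device of splitting the windows into $k$ families of disjoint blocks. Earlier, [AGK22] related likelihood to next-token distinguishers. Next-block pseudoentropy characterizes when an efficient sequential sampler has small KL error [VZ12, ABL+26], and [MMP26] relates efficient LMs to monotone compression. Our results also apply when the KL error of every efficient model is large.

**Distinguishability.** Regularity lemmas and outcome indistinguishability give efficient simulators for short outcomes [TTV09, DKR+21]. Our choice of scale adapts the iteration behind supersimulators [DKR+21, DT25], which fool distinguishers larger than themselves. The weight $\ell$ plays the role of a dense model [RTTV08]. Those works construct a simulator from distinguishers. Here the weight appears only in the analysis, and the guarantee holds for every near-minimizer of the ordinary loss.

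**Benefits of Loss Minimization.** The argument that only a few network sizes can be bad is due to [BGH+24] and is also used in [CV25]. Log loss has horizon-free guarantees under realizability [FBM24], and against a benchmark measured in KL divergence [XYZ26].

Under misspecification in squared Hellinger distance, log-loss minimization can lose a factor linear in the horizon [RBH+25]. For autoregressive linear models, the best factor for polynomial-time proper learners is the square root of the horizon, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [JZLC26]. The factor $2$ in Theorem 3 is consistent with these bounds, because we enlarge the class and do not bound training time.

Finally, [CHG+25] shows that maximum likelihood attains good coverage, including for misspecified convex classes, and that coverage governs best-of-$N$ sampling. Theorem 2 goes from coverage by a small model to indistinguishability of a single sample from a larger one.

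### 1.5 Preliminaries

**Recurrent Neural Networks.** An RNN has a state of finitely many bits, a fixed initial state, and a Boolean circuit of fan-in two that maps the state and an input token to the next state. Designated state bits form the output. The size is the number of gates plus the number of state bits. Competitors, distinguishers and weights receive one extra bit with each token, which says whether it belongs to the prompt or the continuation.

Unrolling a bounded-precision RNN of [CV25] gives an RNN in this sense, of size polynomial in its node count, RNN-time and bit size. An RNN can also store the whole prefix, so every polynomial-time next-token predictor is an RNN of polynomial size.

**Precision.** Let $b=\lceil\log_2(8|\Sigma|/\delta)\rceil=O(\log K)$ and $\nu=|\Sigma|2^{-b}\le\delta/8$. All probabilities and weights output by RNNs are multiples of $2^{-b}$.

To round a probability vector $a$, raise each $(1-\nu)a(y)$ to the next positive multiple of $2^{-b}$, and give the remaining mass to a fixed token. The result is at least $(1-\nu)a$ in every coordinate. So rounding costs at most $2\nu$ in next-token loss and at most $k\nu$ in total variation over a window. In particular, fixing this precision costs the competitor almost nothing. Rounding the uniform model shows that $0\le L^*(S)\le\log(2|\Sigma|)$ once $S\ge K^{O(1)}$.

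**Real-valued distinguishers.** Suppose $f$ takes values in an interval of length $r$, and every threshold $\mathbf 1[f>a]$ has size at most $D'$. Integrating over $a$ gives
$$|(P-G)[f]|\le r\cdot\mathrm{adv}_{D'}(g). \tag{2}$$

## 2 Boosting an RNN

We first build the add-on of Lemma 1, and then prove Lemmas 1–3.

### 2.1 The construction

Suppose that $g$ and $h$ have size at most $\sigma$ and violate (1). Set
$$\xi=\frac\epsilon4,\qquad H=5B,\qquad \zeta=\frac{\xi}{12H},\qquad \lambda=\frac{\xi}{4H^2}.$$

**Reweighting the competitor.** For a prompt $z$ and a partial continuation $u$, let $V(z,u)$ be the expectation of $h(z,w)+\zeta$ when $u$ is completed to $w$ by sampling from $g$. Then $\zeta\le V\le H$. For incomplete $u$ and complete $w$,
$$\sum_yg(y\mid z,u)V(z,uy)=V(z,u),\qquad V(z,w)=h(z,w)+\zeta. \tag{3}$$

One completion can be sampled exactly from a seed of $kb$ random bits. Draw $N$ independent seeds, and let $\tilde V(z,u)\in[\zeta,H]$ be the average of $h+\zeta$ over the resulting completions. The same seeds serve for all $(z,u)$. As in the usual reduction from sampling to counting [JVV86], define
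$$\tilde g(y\mid z,u)=\frac{g(y\mid z,u)\,\tilde V(z,uy)}{\sum_{y'}g(y'\mid z,u)\,\tilde V(z,uy')},\qquad v(z)=\tilde V(z,\emptyset).$$

Call $(z,w)$ *accurate* if $|\log(\tilde V(z,u)/V(z,u))|\le\zeta/(3k)$ for $u=\emptyset$ and for every $u=w_{<t}y$ with $t\le|w|$ and $y\in\Sigma$. This involves at most $k|\Sigma|+1$ estimates, and additive error $\zeta^2/(6k)$ suffices for each. By Hoeffding's inequality and a union bound, some $N=K^{O(1)}$ makes each fixed pair accurate with probability at least $1-\zeta$. By averaging, we can fix the seeds so that the inaccurate pairs have $P$-measure at most $\zeta$.

**Mixing.** Since $\lambda v(z)\le1/2$, the formula
$$\tilde q(u\mid z)=(1-\lambda v(z))\,q(u\mid z)+\lambda v(z)\,\tilde g(u\mid z)$$
defines a distribution on continuations. Its next-token probabilities are $\tilde q(uy\mid z)/\tilde q(u\mid z)$.

For each offset $r\in\{0,\dots,k-1\}$, let $q_r$ be the following LM. It uses $q$ on the first $r$ tokens. It cuts the rest of the document into blocks of length $k$, the last possibly shorter. On each block it uses $\tilde q$, with all preceding text as the prompt.

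### 2.2 Proofs

#### 2.2.1 Proof of Lemma 1: Boosting by Mixing

*Gain on one window.* For an accurate pair, the product defining $\tilde g(w\mid z)$ telescopes by (3), up to the errors in the estimates. Including $v(z)$, there are at most $2k+1\le3k$ error factors. Hence
$$v(z)\,\tilde g(w\mid z)\ge e^{-\zeta}h(z,w)\,g(w\mid z),\qquad v(z)\le e^{\zeta}V(z,\emptyset). \tag{4}$$

Define two functions on $\Omega$, both with values in $[-H,H]$:
$$Y=\min\Big(\frac{v(z)\tilde g(w\mid z)}{q(w\mid z)},4\Big)-v(z),\qquad Y_0=\min(hR,4)-V(z,\emptyset).$$
The laws $P$ and $G$ have the same distribution of prompts, so $P[V(z,\emptyset)]=G[h]+\zeta$. Since (1) fails, $P[Y_0]>\xi-\zeta$.

On accurate pairs, (4) gives $Y\ge Y_0-4\zeta-2\zeta H\ge Y_0-3\zeta H$. On the other pairs, $Y\ge Y_0-2H$. Therefore
$$P[Y]\ge\xi-6\zeta H=\xi/2 .$$
We have $\tilde q(w\mid z)/q(w\mid z)\ge1+\lambda Y$. Also $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. It follows that
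$$P\Big[\log\frac{\tilde q(w\mid z)}{q(w\mid z)}\Big]\ge\frac{\lambda\xi}2-\lambda^2H^2=\frac{\xi^2}{16H^2}=4k\delta. \tag{5}$$

*Gain in next-token loss.* Each prompt length starts a block for exactly one offset. So $\sum_r(L(q)-L(q_r))$ equals the left side of (5), and some $r$ has $L(q_r)\le L(q)-4\delta$. Let $q'$ be the rounding of this $q_r$. Then $L(q')\le L(q)-4\delta+2\nu\le L(q)-3\delta$.

*Size.* The add-on maintains the following:

- counters for the position in the document and in the block;
- copies of $g$ and $h$ that read all the text as prompt;
- second copies of $g$ and $h$, loaded from the first at each block boundary, that read the current block as continuation;
- the exact rational numbers $v(z)$, $q(u\mid z)$ and $\tilde g(u\mid z)$.

At each token it computes the required values of $\tilde V$ from the states of the second copies, using the fixed seeds. This takes $O(|\Sigma|Nk)$ further copies of the circuits of $g$ and $h$. The rational numbers have $K^{O(1)}$ bits, and the counters take $O(\log n)$ gates. The total size is $\sigma K^{O(1)}$. The only values needed from $q$ are its outputs on the text actually read. ∎

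*Remark.* If the prompt is always empty and $k=n$, the same construction with a single block gives the same gain. So Theorems 1–3 also hold for unprompted generation of whole documents.

#### 2.2.2 Proof of Lemma 2: Transfer

Write $\rho=\ell R$ and $\bar\rho=\min(\rho,4)$, so that $M=\rho Q$ and $\varphi=d(1-\bar\rho)$. Expanding the right side verifies the identity
$$P[d]-Q[d]=(P-M)[\varphi]+\big(P[d\bar\rho]-M[d]\big)-Q\big[d\,(1-2\rho+\rho\bar\rho)\big].$$
For $h=\ell d$ we have $\min(hR,4)=d\bar\rho$ and $G[h]=M[d]$. So the middle term is at most $\epsilon/4$ by (1).

For the last term we claim that
$$1-2\rho+\rho\bar\rho\ \ge\ \tfrac15\rho(1-\bar\rho)^2 .$$
If $\rho\le4$, the left side is $(1-\rho)^2$ and $\rho/5\le1$. If $\rho>4$, the left side is $1+2\rho$ and the right side is $9\rho/5$. Multiplying by $d$ and integrating against $Q$ gives $Q[d(1-2\rho+\rho\bar\rho)]\ge M[\varphi^2]/5$. ∎

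#### 2.2.3 Proof of Lemma 3: Improving the Weight

Put $\psi=\varphi-d'\in[-4,1]$. Define $\ell^\circ>-1$ by $1+\ell^\circ=(1+\ell)/(1-\theta\psi)$, so that $\ell'=\max(0,\ell^\circ)$.

*Range.* Where $\psi\le0$, we have $\ell^\circ\le\ell\le4B$. Where $\psi>0$, we must have $d=1$ and $d'=0$, so $\ell<2B$. There $1+\ell^\circ\le(1+2B)/0.99\le1+4B$. Thus $\ell'$ is a weight.

*Change in $\Phi$.* For each $\omega$, the function $a\mapsto(P+G)(\omega)\log(1+a)-G(\omega)a$ is nondecreasing on $(-1,0]$. Hence $\Phi(\ell')\ge\Phi(\ell^\circ)$. For $|x|\le1/2$ we have $-\log(1-x)\ge x$ and $x/(1-x)\le x+2x^2$. Since $(1+\ell)G=G+M$,
$$\begin{aligned}\Phi(\ell')-\Phi(\ell)&\ge(P+G)[-\log(1-\theta\psi)]-(G+M)\Big[\frac{\theta\psi}{1-\theta\psi}\Big]\\&\ge\theta\,(P-M)[\psi]-2\theta^2(G+M)[\psi^2].\end{aligned} \tag{6}$$

*The quadratic term.* Where $d'=1$, we have $G\le M/2$ and $\psi^2\le16$. Where $d'=0$, we have $\psi=\varphi$ and $\varphi^2\le9$, and $G\le2M$ unless $\ell<1/2$. Therefore
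$$(G+M)[\psi^2]\le24M[d']+3M[\varphi^2]+9\,G[\ell<\tfrac12].$$

Substituting this into (6) and using $\varphi=\psi+d'$ gives
$$(P-M)[\varphi]\le\frac{\Phi(\ell')-\Phi(\ell)}\theta+P[d']-(1-48\theta)M[d']+6\theta M[\varphi^2]+18\theta\,G[\ell<\tfrac12].$$
Finally, $6\theta\le1/5$ and $(1-48\theta)M[d']\ge M[d']/2\ge B\,G[d']$. ∎

## 3 Proof of the Main Theorems

**Choice of Hyperparameters.** Let $C$ be a sufficiently large absolute integer constant. Given a number of scales $J$, set
$$S_j=(s+D+\lceil\log n\rceil)\,K^{C(j+1)}\quad(j\ge0),\qquad S_{\max}=S_{J+2}.$$
We take $J=128000/\gamma^2$ for Theorem 1, $J=\lceil32000\log(5B)/\epsilon^2\rceil$ for Theorem 2, and $J=1$ for Theorem 3.

> **Algorithm 1: Minimizing Next-token Loss at a Random Size**
>
> 1. Choose $j$ uniformly from $\{1,\dots,J\}$.
> 2. Choose $S$ uniformly from $\{S_j+1,\dots,2S_j\}$.
> 3. Return any LM $q$ of size at most $S$ with $L(q)\le L^*(S)+\delta$.

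The choice of $S$ controls the loss, and the choice of $j$ controls $\Phi$.

**Lemma 4 (Most Sizes Are Saturated).** *For each $j$, with probability at least $0.95$ over $S$, every near-minimizer is $3S_{j-1}$-saturated.*

*Proof.* Let $\Delta=\lceil3S_{j-1}K^{c_1}\rceil$. If some near-minimizer at size $S$ is not saturated, Lemma 1 gives $L^*(S)-L^*(S+\Delta)\ge2\delta$.

The function $L^*$ is nonincreasing, with values in $[0,\log(2|\Sigma|)]$. Telescoping within each residue class modulo $\Delta$ gives
$$\sum_{S>S_j}\big(L^*(S)-L^*(S+\Delta)\big)\le\Delta\log(2|\Sigma|).$$
So at most $\Delta\log(2|\Sigma|)/(2\delta)$ sizes are bad. For large $C$ this is at most $S_j/20$. ∎

**Lemma 5 (Most Scales Are Good).** *Fix a competitor $g$ of size at most $s$, and fix $\theta$ such that $1/\theta$ is an integer in $[100,800/\epsilon]$. Let $\Phi^*$ be the maximum of $\Phi$ over weights of size at most $S_{J+1}$. With probability at least $0.9$, there is a weight $\ell$ of size at most $S_J$, with $\Phi(\ell)\ge0$, for which the following holds. For every near-minimizer $q$ and every distinguisher $d$ of size at most $S_0$,*
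$$P[d]-Q[d]\le(P-BG)[d']+\frac{40\Phi^*}{J\theta}+18\theta\,G[\ell<\tfrac12]+\frac\epsilon2, \tag{7}$$
*where $d'=d\cdot\mathbf 1[\ell\ge2B]$ has size at most $S_{\max}$.*

*Proof.* Let $\Phi_i$ be the maximum of $\Phi$ over the finitely many weights of size at most $S_i$. These values are nondecreasing, and $\Phi_0\ge\Phi(1)=0$. Hence
$$\sum_{j=1}^J(\Phi_{j+1}-\Phi_{j-1})\le2\Phi^*.$$
By Markov's inequality, with probability at least $0.95$,
$$\Phi_{j+1}-\Phi_{j-1}\le40\Phi^*/J. \tag{8}$$
Assume (8) and the conclusion of Lemma 4. Let $\ell$ attain $\Phi_{j-1}$.

The weight $\ell d$ has size at most $3S_{j-1}$, so (1) holds for it and Lemma 2 applies. Combining Lemmas 2 and 3,
$$P[d]-Q[d]\le(P-BG)[d']+\frac{\Phi(\ell')-\Phi(\ell)}\theta+18\theta\,G[\ell<\tfrac12]+\frac\epsilon4 .$$

Let $\ell''$ be $\ell'$ rounded down to a multiple of $2^{-b}$. Then $\Phi(\ell'')\ge\Phi(\ell')-2^{1-b}$. An RNN computes $\ell''$ by running one copy each of $q$, $g$, $\ell$ and $d$, accumulating $R$ over the continuation, and doing arithmetic on $K^{O(1)}$ bits. Its size is at most
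$$2S_j+s+S_{j-1}+S_0+K^{O(1)}\le S_{j+1}.$$
By (8), $\Phi(\ell')-\Phi(\ell)\le40\Phi^*/J+2^{1-b}$. Since $2^{1-b}/\theta\le\epsilon/4$, we obtain (7). ∎

If $d$ has size at most $D$, then both $d$ and $1-d$ have size at most $S_0$. So one-sided bounds from (7) suffice to bound the advantage.

**Proof of Theorem 1.** Here $B=1$. Let $g$ attain the minimum, and write $\eta=\mathrm{adv}_{S_{\max}}(g)$. We can rewrite the potential as
$$\Phi(\ell)=(P-G)[\log(1+\ell)]-G[\kappa(\ell)],\qquad \kappa(a)=a-1-2\log\frac{1+a}2 .$$
The function $\kappa$ is nonnegative. It decreases on $[0,1]$, and $\kappa(1/2)>0.075$.

Let $\ell$ be any weight of size at most $S_{J+1}$. Then $\log(1+\ell)$ lies in $[0,\log5]$, and its thresholds have size at most $S_{\max}$. By (2), $(P-G)[\log(1+\ell)]\le\eta\log5$. This has two consequences:

- $\Phi^*\le2\eta$.
- If $\Phi(\ell)\ge0$, then $G[\ell<\tfrac12]\le\eta\log5/0.075\le22\eta$.

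Apply Lemma 5 with $\theta=\gamma/800$. Since $(P-G)[d']\le\eta$, inequality (7) becomes
$$P[d]-Q[d]\le\eta+\frac{80\eta}{J\theta}+396\,\theta\eta+\frac\epsilon2\le(1+\gamma)\eta+\epsilon. \qquad∎$$

**Proof of Theorem 2.** Every weight satisfies $\Phi(\ell)\le2\log\frac{1+4B}2+1\le2\log(5B)$. Apply Lemma 5 with $\theta=\epsilon/100$. The second and third terms on the right of (7) are each at most $\epsilon/4$, so
$$P[d]-Q[d]\le(P-BG)[d']+\epsilon .$$
Since $0\le d'\le d$, we have $(P-BG)[d']\le P[d]-\min(P,BG)[d]$. This proves part 1.

A judge can output a continuation only if it is among the $B$ samples. So $G^*\le BG$ pointwise, by a union bound. Hence
$$(P-BG)[d']\le(P-G^*)[d']\le\mathrm{adv}_{S_{\max}}(G^*),$$
which proves part 2. ∎

**Proof of Theorem 3.** By Lemma 4, with probability at least $0.95$ every near-minimizer is $3S_0$-saturated. Put $\bar R=\min(R,4)$. The functions $\bar R$ and $d(1-\bar R)$ take rational values of $K^{O(1)}$ bits. They are computed from one copy each of $q$, $g$ and $d$, so their thresholds have size at most $S_{\max}$.

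The first bound follows from Lemma 2 with $\ell=1$ and from (2), applied to $d$ and $1-d$.

For the second bound, (1) with $h=1$ gives $P[\bar R]\le1+\epsilon/4$. By (2), $G[\bar R]-1\le4\eta+\epsilon/4$. Checking the cases $R\le4$ and $R>4$ shows that $(1-R)^2/(1+R)\le1-2R+R\bar R$. By Cauchy–Schwarz,
$$4\,\mathrm{TV}(Q,G)^2\le Q[1+R]\cdot Q\Big[\frac{(1-R)^2}{1+R}\Big]\le2\,(G[\bar R]-1)\le8\eta+\frac\epsilon2 .$$

For the third bound, we claim that at every point of $\Omega$,
$$P\bar R+2\sqrt{PQ}+G\ge4\sqrt{PG}.$$
If $R\le4$, this is the AM–GM inequality for $PR,\sqrt{PQ},\sqrt{PQ},G$. If $R>4$, it follows from $4P+G\ge4\sqrt{PG}$. Sum over $\Omega$, and use $P[\bar R]\le1+\epsilon/4$ and $\mathrm H^2(P,Q)=2-2\sum\sqrt{PQ}$. ∎

### 3.1 Bounding the sample size

**Corollary 4.** *Suppose Algorithm 1 minimizes the empirical loss on $m\ge c\,B^2\epsilon^{-2}S_{\max}\log S_{\max}$ independent documents, where $c$ is a large absolute constant. Then the conclusions of Theorems 1 and 2 hold for $p$ with probability at least $0.89$, with additive error $7\epsilon$ in place of $\epsilon$.*

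*Proof.* Use hats for laws defined from the empirical distribution $\hat p$. For a fixed model $g$ and distinguisher $d$, each of $\hat P[d]$ and $\hat G[d]$ is an average of $m$ independent variables in $[0,1]$. Their means are $P[d]$ and $G[d]$. There are $\exp(O(S_{\max}\log S_{\max}))$ pairs $(g,d)$ of size at most $S_{\max}$, and these include every possible trained model. By Hoeffding's inequality, with probability $0.99$ all these averages are within $\epsilon/B$ of their means.

The theorems hold for every distribution, so we apply them to $\hat p$. In Theorem 1, passing between $\hat p$ and $p$ costs $2\epsilon$ on the left and $2(1+\gamma)\epsilon$ on the right. For Theorem 2, we transfer the inequality $\hat P[d]-\hat Q[d]\le(\hat P-B\hat G)[d']+\epsilon$ at a cost of at most $4\epsilon$, and finish as before. ∎

## Appendix A: Transformers

We use decoder-only transformers in fixed-point arithmetic, without layer normalization. Parameters lie on the grid $2^{-\beta}\mathbb Z$, where $\beta=3b$. The input begins with a start symbol. Each position is embedded as the sum of a learned token vector and a learned position vector.

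Each layer adds two outputs to the residual stream: first that of causal multi-head attention, then that of a ReLU network with one hidden layer. A final linear map gives the logits. Sublayer outputs and logits are rounded to the grid. Every softmax subtracts the largest score, exponentiates, rounds down to the grid and normalizes. Output probabilities are then rounded as in Section 1.5. The transformer has size at most $S$ if its depth, widths, number of heads and parameter bit lengths are all at most $S$.

**Theorem 5.** *Theorems 1–3 and Corollary 4 hold when Algorithm 1 minimizes over transformers, with the scales $S_0=(nK(s+D))^C$ and $S_{j+1}=S_j^{\,C}$. In particular, for fixed $J$, the bound $S_{\max}=S_{J+2}$ is polynomial in $n,K,s,D$.*

*Proof.* Competitors, distinguishers and weights remain RNNs. Zero logits give $L^*(S)\le\log(2|\Sigma|)$. Apart from this, the proofs used two facts about the trained class.

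The first is that an RNN can evaluate $q$. An RNN of size $(nKS)^{O(1)}$ can store the prefix and recompute the forward pass. All activations have $S^{O(1)}$ bits, and the rounded exponential is a table of size $K^{O(1)}$.

The second is that attaching the add-on of Lemma 1 increases the size by an amount independent of $S$. We extend $q$ as follows.

1. Add residual coordinates, ignored by the old layers, that hold one-hot encodings of the token and the position.
2. Append ReLU layers that compute the old logits, subtract their maximum and clip below at $-\beta$. Each result is one of $K^{O(1)}$ grid points, and together they determine the output of $q$.
3. Convert these numbers to bits. This is exact, because $\mathbf 1[a\ge a']=\mathrm{ReLU}(2^\beta(a-a')+1)-\mathrm{ReLU}(2^\beta(a-a'))$ on the grid. Position $i$ writes these bits and its token into the $i$-th of $n$ slots, and leaves the other slots zero.
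4. Append an attention layer with $n$ heads. Head $i$ gives score $2\beta$ to position $i$ and score $0$ to the others, and copies slot $i$ to fresh coordinates. Every position $t\ge i$ receives that slot exactly, and earlier positions receive zero.
5. Append ReLU layers that evaluate, gate by gate, the add-on unrolled over the prefix. Use a table to output logits within $2^{-\beta}$ of $\log q'(y\mid\cdot)$.

Since $q'\ge2^{-b}$ and $\beta=3b$, the new probabilities are at least $(1-2\nu)q'$. The total rounding cost is at most $6\nu\le\delta$, so the loss still falls by $3\delta$. The size increases by $(nK\sigma)^{O(1)}$.

With $\sigma=3S_{j-1}$, this increase is $S_{j-1}^{O(1)}$, so Lemma 4 holds for large $C$. The weight $\ell''$ in Lemma 5, the thresholds in Theorem 3 and the RNN evaluating $q$ all have size $S_j^{O(1)}\le S_{j+1}$. The remaining steps are unchanged. ∎

## Appendix B: Generators That Are Not Autoregressive

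A *generator* is any randomized circuit that maps a prompt to a continuation. It may use hidden plans, search or diffusion, and its output probabilities need not be efficiently computable. The next lemma is an instance of the hybrid argument [Yao82].

**Lemma 6.** *Let a generator of size $s\ge n\log_2|\Sigma|$ have law $A$ on $\Omega$. There is a competitor $g$ of size $(sK)^{O(1)}$ such that, for every $D$,*
$$\mathrm{adv}_D(g)\le k\cdot\mathrm{adv}_{(D+s)^{O(1)}}(A)+\epsilon .$$

*Proof.* Let $a(\cdot\mid z)$ be the law of the generator's first token. For $0\le t\le k$, let $A_t$ be the law on $\Omega$ in which the first $t$ continuation tokens (or all of them, if there are fewer) are real and the rest are drawn one at a time from $a$. Then $A_k=P$.

Given $d$ and $t<k$, define a randomized distinguisher $d_t$ on input $(z',w')$. If $|z'|<t$, it outputs $0$. Otherwise it moves the last $t$ tokens of $z'$ into the continuation, appends $w'_1$, completes the continuation using $a$, and applies $d$. Then
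$$A_{t+1}[d]-A_t[d]=\mathbb E\,(P-A)[d_t],$$
where the expectation is over the coins of $d_t$. For each setting of the coins, $d_t$ has size $(D+s)^{O(1)}$. Summing over $t$ bounds the advantage of $A_0$.

Now replace $a$ by its empirical frequencies over $(nK)^{O(1)}$ seeds, and round. By Hoeffding's inequality and a union bound over all prefixes, some fixed seeds give total variation error at most $\epsilon/k$ at every prefix. The resulting $g$ satisfies $\mathrm{TV}(G,A_0)\le\epsilon$. ∎

Suppose $|\Sigma|$ and $1/\epsilon$ are polynomial in $n$, and a polynomial-size generator has negligible advantage against all polynomial-size distinguishers. Then $g$ has advantage at most $2\epsilon$ against them for large $n$. By the second bound of Theorem 3, near-minimizers of one polynomial size have advantage $O(\sqrt\epsilon)$ against all polynomial-size distinguishers.

## Appendix C: Why the Competitor Faces Larger Distinguishers

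**Proposition 6.** *Assume there are one-way permutations secure against polynomial-size circuits. Fix $\epsilon$ and $\gamma$, and let $k=n=3m+1$ and $D=\lfloor\sqrt n\rfloor$. There are $s=n^{O(1)}$ and distributions $p$ on $\{0,1\}^n$ with the following properties for large $m$. Some competitor of size at most $s$ has $\mathrm{adv}_D(g)\le\epsilon$. Yet with probability at least $0.95$ over the size $S$ of Theorem 1, some near-minimizer has $\mathrm{adv}_D(q)\ge1/3-o(1)$.*

*Proof.* Let $f$ be a one-way permutation of $\{0,1\}^m$, and let $\pi$ be an invertible affine map of $\mathbb F_{2^m}$. A document is $(y,0^m,x,1)$, where $x$ is uniform and $y=\pi(f(x))$.

*The competitor.* Let $g$ output uniform bits in the fields $y$ and $x$, and the fixed bits elsewhere. Fix a distinguisher of size $D$ and a prompt length. Grouping by its state after $y$, its acceptance set is a disjoint union of at most $2^D$ rectangles $Y\times X$.

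Under either $P$ or the unrounded $G$, a rectangle has probability
$$2^{-m}\sum_x\mathbf 1[\pi(f(x))\in Y]\,\alpha(x),$$
for a function $\alpha$ with values in $[0,1]$ and mean $|X|/2^m$ that does not depend on $\pi$. For random $\pi$, any two distinct points map to a uniform pair of distinct points. So this probability has mean $|Y||X|/4^m$ and variance at most $2^{-m}$.

There are $n2^{O(D\log D)}$ rectangles to consider. By Chebyshev's inequality and a union bound, some $\pi$ puts all their probabilities within $2^{-m/4}$ of their means. After rounding, $\mathrm{adv}_D(g)\le2^{D+1-m/4}+n\nu\le\epsilon$.

*The near-minimizer.* Take a minimizer of size $S-s$. Override its last prediction so that it puts probability $1-2^{-b}$ on the bit $\mathbf 1[\pi(f(x))=y]$. For a suitable polynomial $s$, this adds at most $s$ to the size, and it does not increase the loss. By the telescoping argument of Lemma 4, the result is a near-minimizer for at least 95% of the sizes $S$.

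At least a third of the prompts contain all of $y$ and none of $x$. On these, the model produces a valid $x$ with negligible probability, since $f$ is one-way. The constant-size distinguisher that reads the last token therefore has $P[d]=1$ and $Q[d]\le2/3+o(1)$. ∎
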